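# Topology of efficient weight vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

A weight vector derived from a pairwise comparison matrix is Pareto efficient if no other vector reproduces every judgment at least as well and some judgment better. We determine the set of efficient weight vectors up to homeomorphism for every pairwise comparison matrix of any size. For an inconsistent $n\times n$ matrix it is an $(n-1)$-dimensional ball in which finitely many disjoint flat discs have been shrunk to points, and the dimensions of the discs form a complete invariant. If the matrix has no consistent cycle, the discs are chords, one for each alternative whose triads form a strongly connected tournament. For $n\ge 12$ such matrices have exactly $n+1$ topological types of efficient sets, although their Hamiltonian cycles have $n^{(1/2+o(1))n^3}$ inequivalent orientation patterns. The types arising from matrices with consistent cycles are counted asymptotically in an appendix.

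**Keywords:** Pairwise comparison, Pareto optimality, Efficient weight vector, Triad, Hyperplane arrangement, Regular neighbourhood

**MSC2020:** 05C20, 52C35, 57Q40, 90B50, 91B06

## 1 Introduction

In the Analytic Hierarchy Process (Saaty, 1977), a decision maker estimates the ratio between each two of $n$ alternatives, and the estimates are summarized by a weight vector. The estimates usually contradict one another, so no vector reproduces all of them. The reasonable candidates are the Pareto efficient ones, and it is a basic problem to describe the set that they form.

Blanquero et al. (2006) characterized efficiency by the strong connectivity of a directed graph, and showed that the efficient set is connected. Furtado and Johnson (2025) constructed it inductively and proved that it is piecewise linearly connected.

Furtado and Johnson (2024) wrote the efficient set as a union of at most $(n-1)!/2$ convex sets. There is one for each Hamiltonian cycle with product less than one, and it is generated by $n$ spanning path vectors. This description was recently applied to rank reversals (Furtado and Johnson, 2026). It identifies the pieces, but not the shape of their union.

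The geometric study was initiated by Szádoczki and Bozóki (2024). Ábele-Nagy et al. (2025) asked which geometric types of efficient sets exist and what determines them. For $n=4$ they described the set as a union of three tetrahedra and listed its degenerations. They proved that, when no cycle is consistent, the orientations of the three $4$-cycles can be brought to a single normal form by relabeling. They also showed that the triads do not determine these orientations. Larger matrices were left open.

The efficient set is also the union of the bounded cells of a hyperplane arrangement. Such a union is always contractible (Björner et al., 1999, Section 4.5). Dong (2008) proved that it is a ball if the hyperplanes are in general position, and Okazaki and Yanagawa (2015) gave an algebraic condition under which it is a homology manifold. For $n\ge4$ the hyperplanes of a pairwise comparison matrix are never in general position. We will see that the efficient set of a large random matrix is not even a manifold.

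This paper classifies the efficient sets of all pairwise comparison matrices up to homeomorphism. We find their singular points, construct an explicit model of the whole set, and give a complete invariant (Proposition 2). Cycles of length five or more turn out to be irrelevant. If no cycle is consistent, the triads alone determine the type, it can be computed in $O(n^3)$ operations, and there are exactly $n+1$ types for $n\ge12$. In contrast, a classification by the orientations of Hamiltonian cycles needs $n^{(1/2+o(1))n^3}$ normal forms. Like Dong (2008), we recognize balls as collapsible manifolds. Here this method is applied to the *inefficient* set, which is shown to be a thickening of a large sphere together with some disjoint affine subspaces.

Section 2 collects the definitions and the cited results. Section 3 contains the classification and its consequences, and Section 4 concludes. Two auxiliary topological lemmas are proved in Appendix A. Appendix B counts the types when consistent cycles are allowed.

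## 2 Preliminaries

Throughout, $n\ge3$ and $[n]=\{1,\dots,n\}$. A *cut* is a nonempty proper subset $S$ of $[n]$, and $\mathbf 1_S$ is its indicator vector.

**Definition 1 (Pairwise comparison matrix (PCM)).** A PCM is a positive $n\times n$ matrix $\mathbf A=[a_{ij}]$ with $a_{ij}a_{ji}=1$ for all $i,j$. We write $\alpha_{ij}=\log a_{ij}$.

**Definition 2 (Consistent cycle, generic matrix).** A cycle $(i_1,\dots,i_s)$ of $s\ge3$ distinct alternatives is *consistent* if its product $a_{i_1i_2}\cdots a_{i_si_1}$ equals $1$. A PCM is *consistent* if all its cycles are consistent, and *generic* if none is. Cycles of length three are *triads*, and we put
$$t_{ij\ell}=\alpha_{ij}+\alpha_{j\ell}+\alpha_{\ell i}.$$

**Definition 3 (Efficient weight vector).** A positive vector $\mathbf w$ is *efficient* if there is no positive $\mathbf w'$ with $|a_{ij}-w'_i/w'_j|\le|a_{ij}-w_i/w_j|$ for all $i,j$ and with at least one of these inequalities strict. The *efficient set* $\mathcal E(\mathbf A)$ consists of the efficient vectors with $\sum_i w_i=1$.

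For a consistent matrix, $\mathcal E(\mathbf A)$ is a single point.

The map $\mathbf w\mapsto x=(\log w_i)_i$ is a homeomorphism from the normalized positive vectors onto $X=\mathbb R^n/\mathbb R\mathbf 1\cong\mathbb R^{n-1}$. Let $E\subset X$ be the image of $\mathcal E(\mathbf A)$, and put
$$r_{ij}(x)=x_i-x_j-\alpha_{ij}.$$
The pair $i,j$ is *tied* at $x$ if $r_{ij}(x)=0$.

**Definition 4 (BCC graph, strict graph).** The *Blanquero–Carrizosa–Conde (BCC) graph* at $x$ has vertex set $[n]$ and an arc $i\to j$ whenever $i\neq j$ and $r_{ij}(x)\ge0$. The *strict graph* $D(x)$ keeps only the arcs with $r_{ij}(x)>0$.

**Theorem 1** (Blanquero et al., 2006, Corollary 10). *A weight vector is efficient if and only if its BCC graph is strongly connected.*

Equivalently,
$$X\setminus E=\bigcup_{S\text{ a cut}}U_S,\qquad U_S=\{x: r_{ij}(x)>0\text{ for all }i\in S,\ j\notin S\}. \tag{1}$$

The signs of the $r_{ij}$ partition $X$ into relatively open convex *cells*. We write $\sigma\le\tau$ if $\sigma$ lies in the closure of $\tau$. This means that every nonzero sign of $\sigma$ is also a sign of $\tau$. The strict graph is constant on each cell.

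The set $E$ is a union of cells. It is closed by (1), and bounded because a directed path from $i$ to $j$ bounds $x_i-x_j$ from below. For a cell $\tau$, let
$$c(\tau)=\{S:\tau\subset U_S\}.$$
This family is a chain under inclusion, since $i\in S\setminus S'$ and $j\in S'\setminus S$ would give both $r_{ij}>0$ and $r_{ji}>0$. If $S\in c(\tau)$, adding a positive multiple of $\mathbf 1_S$ keeps a point in $\tau$. Hence the inefficient cells are exactly the unbounded ones.

We use the standard language of piecewise linear (PL) topology, and write $N\searrow Y$ if $N$ collapses to $Y$.

**Definition 5 (Regular neighbourhood).** Let $Y$ be a compact subpolyhedron of a compact PL manifold $M$. A *regular neighbourhood* of $Y$ is a compact PL manifold $N\subset M$ that is a neighbourhood of $Y$ and collapses to $Y$. It *meets the boundary regularly* if $N\cap\partial M$ is a regular neighbourhood of $Y\cap\partial M$ in $\partial M$, or both sets are empty.

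**Theorem 2** (Hudson, 1969, Chapters I–II; Hudson and Zeeman, 1964, 1970). *Let $M$ be a compact PL manifold.*

*(a) Let $\varphi:M\to\mathbb R$ be affine on the simplices of a triangulation and nonzero at its vertices. Then $\{\varphi\le0\}$ is a regular neighbourhood of the subcomplex spanned by the vertices with $\varphi<0$, and it meets the boundary regularly.*

*(b) Two regular neighbourhoods of the same polyhedron that meet the boundary regularly are carried onto each other by a PL ambient isotopy of $M$.*

*(c) If $M$ collapses to a point, it is a PL ball.*

*(d) The closure of the complement of a PL $q$-ball in a PL $q$-sphere is a PL ball. The closure of the complement of a compact PL $q$-manifold in a PL $q$-sphere is a PL manifold with the same boundary.*

*(e) The boundary of $M$ has a PL collar.*

Part (a) is the theorem on derived neighbourhoods, with the new vertices placed on $\{\varphi=0\}$ whenever possible. In that situation $\{\varphi\ge0\}$ is the closure of the complement of $\{\varphi\le0\}$. We also use the cylindrical collapse $K\times[0,1]\searrow (K\times\{0\})\cup (L\times[0,1])$, which holds for every subcomplex $L$ of a finite complex $K$.

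**Definition 6 (Order complex, contractible poset).** The *order complex* $\Delta(P)$ of a finite poset $P$ has the nonempty chains of $P$ as its simplices. The poset is *contractible* if the identity is joined to a constant map by a finite sequence of order-preserving maps $P\to P$ in which consecutive maps satisfy $f\le f'$ or $f\ge f'$.

**Theorem 3** (Stong, 1966; Barmak and Minian, 2012, Section 4). *Let $P$ be a finite poset.*

*(a) If $P$ is contractible, then so is the poset of its nonempty chains, and $\Delta(P)$ collapses to a point.*

*(b) If $h:P\to P$ is order-preserving, $h\circ h=h$ and $h\le\mathrm{id}$, then $\Delta(P)\searrow\Delta(h(P))$.*

Choosing one point in each open cell of a polytopal complex gives a barycentric subdivision. For any set $P$ of cells, we regard $\Delta(P)$ as a subcomplex of this subdivision. Suppose that $F$ is an affine subspace and that the point is chosen on $F$ in every cell that meets $F$. Then the order complex of these cells is exactly the part of the complex lying in $F$, because it is a barycentric subdivision of that part.

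## 3 Results

We first show that the normal form of Ábele-Nagy et al. (2025, Proposition 1) has no manageable extension. The *orientation pattern* of a generic PCM is the set of its directed Hamiltonian cycles with product less than one. Let $h_n$ be the number of patterns up to relabeling, so that $h_4=1$. Sign patterns of triads were counted, also as chambers of an arrangement, by Linial and Morgenstern (2013).

**Proposition 1.** *We have $\log h_n=(\tfrac12+o(1))\,n^3\log n$.*

*Proof.* The patterns correspond to the chambers of fewer than $n!$ hyperplanes in the $\binom n2$-dimensional space of the $\alpha_{ij}$. Hence $h_n\le(n!)^{\binom n2}$.

For the lower bound, divide the alternatives into $q=\lceil\log n\rceil$ groups $V_1,\dots,V_q$ of nearly equal size, and regard the groups as the vertices of a wheel graph. Call a pair of alternatives *basic* if their groups are equal or adjacent. There are $O(n^2/q)$ basic pairs.

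Any two vertices of a wheel are joined by a Hamiltonian path. By ordering the groups internally, we see that every nonbasic pair $i,j$ is joined by at least
$$n^{-2}\prod_s|V_s|!\ \ge\ \frac{n!}{n^2q^n}$$
Hamiltonian paths consisting of basic pairs.

Fix rationally independent logarithmic entries on the basic pairs. The sums along these paths are then distinct. For each nonbasic pair, independently, place $\alpha_{ij}$ in one of the open intervals determined by the corresponding sums. This can be done so that the matrix is generic, and different choices of intervals give different patterns. Therefore
$$h_n\ge\frac1{n!}\left(\frac{n!}{n^2q^n}\right)^{(1/2-o(1))n^2}.\qquad\square$$

The topology of the efficient set is governed by much less information.

**Definition 7 (Pinch).** A point $p\in X$ is a *pinch of order* $m\ge2$ if $D(p)$ has exactly $m$ strongly connected components and no arc joins two different components. The components are the *blocks* of $p$.

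Thus a pinch reproduces all comparisons between different blocks exactly, while the overestimated ratios make each block strongly connected.

The tied pairs at a pinch form a connected graph. Hence every pinch is an efficient cell of dimension zero, and there are finitely many pinches. A block cannot have exactly two elements, and all blocks are singletons only if $\mathbf A$ is consistent. For an inconsistent matrix we therefore have $2\le m\le n-2$.

Call a cut $S$ a *split* if there is a point at which all pairs $i\in S$, $j\notin S$ are tied. This point is unique, and we denote it by $x_S$. Every cut that is a union of blocks of a pinch $p$ is a split with $x_S=p$.

**Definition 8 (Pinched ball).** Let $k\ge0$ and $2\le m_1,\dots,m_k\le n-2$. In the closed unit ball of $\mathbb R^{n-1}$ choose $k$ pairwise disjoint discs, the $s$th of which is cut out by an affine subspace of dimension $m_s-1$ that meets the interior of the ball. The *pinched ball* $\Pi_n(m_1,\dots,m_k)$ is obtained by shrinking each disc to a separate point.

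By Lemma A2, the homeomorphism type of this space does not depend on the choice of the discs.

In the next three lemmas $\mathbf A$ is inconsistent. For an efficient cell $\sigma$, let $P_\sigma$ be the poset of inefficient cells $\tau>\sigma$. Let $\mathcal S_\sigma$ be the family of cuts that no arc of $D(\sigma)$ enters, ordered by inclusion. If $\tau\in P_\sigma$, then $c(\tau)$ is a nonempty chain in $\mathcal S_\sigma$.

Conversely, let $\gamma$ be a nonempty chain in $\mathcal S_\sigma$, and consider the points
$$x+\sum_{S\in\gamma}\lambda_S\mathbf 1_S,\qquad x\in\sigma,\quad\lambda_S>0. \tag{2}$$
At these points $r_{ij}>0$ whenever $i\in S$ and $j\notin S$ for some $S\in\gamma$. On the pairs that no member of $\gamma$ separates, $r_{ij}$ has the same value as at $x$. So all the points (2) lie in one cell $b(\gamma)\in P_\sigma$. This description of the signs shows that $b$ and $c$ preserve order and satisfy
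$$b(c(\tau))\le\tau,\qquad\gamma\subseteq c(b(\gamma)). \tag{3}$$
In particular, $b\circ c\circ b=b$.

For a pinch $p$ of order $m$, define the $(m-1)$-dimensional affine subspace
$$F_p=p+\operatorname{span}\{\mathbf 1_K: K\text{ is a block of }p\}.$$
Let $P_p^F$ be the set of cells that meet $F_p\setminus\{p\}$.

**Lemma 1.**

*(a) If an efficient cell $\sigma$ is not a pinch, then $P_\sigma$ is empty or $\Delta(P_\sigma)$ collapses to a point.*

*(b) If $p$ is a pinch, then $P_p^F\subseteq P_p$ and $\Delta(P_p)\searrow\Delta(P_p^F)$. Every cell of $P_p^F$ contains an open ray of $F_p$ starting at $p$.*

*(c) If $p$ and $p'$ are different pinches, then $P_p\cap P_{p'}=\emptyset$ and $F_p\cap F_{p'}=\emptyset$.*

*Proof.* (a) Suppose that $P_\sigma\ne\emptyset$. Then $D(\sigma)$ is not strongly connected. Since $\sigma$ is not a pinch, some arc joins two of its strongly connected components. Hence the union $T$ of the components that no arc enters is a cut, and $T\in\mathcal S_\sigma$.

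Every $S\in\mathcal S_\sigma$ is closed under taking predecessors, so it meets $T$, and $S\cap T\in\mathcal S_\sigma$. The relations $S\supseteq S\cap T\subseteq T$ show that $\mathcal S_\sigma$ is contractible. By Theorem 3(a), so is its poset of chains.

Take a sequence of maps joining the identity of this chain poset to a constant, and replace each map $f$ by $b\circ f\circ c$. The new sequence joins $b\circ c$ to a constant map of $P_\sigma$. Since $b\circ c\le\mathrm{id}$, the poset $P_\sigma$ is contractible, and Theorem 3(a) applies again.

(b) The family $\mathcal S_p$ consists of the cuts that are unions of blocks. Decompose a vector that is constant on the blocks according to its upper level sets. This shows that the points of $F_p\setminus\{p\}$ are exactly the points (2) with $x=p$. The statement about rays follows. Moreover, $P^F_p$ is the image of $b$, which equals the image of the idempotent map $b\circ c$. Now apply Theorem 3(b).

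(c) If $\tau\in P_p\cap P_{p'}$ and $S\in c(\tau)$, then $S$ is a union of blocks of both pinches, so $p=x_S=p'$. The second statement follows from the first and from (b), since pinches are efficient. $\square$

Let $\sigma$ be an efficient cell of codimension $q$. On a $q$-dimensional space transversal to $\sigma$, the sum of $|r_{ij}|$ over the pairs tied on $\sigma$ is a norm. Its unit sphere $\Sigma_\sigma$ is a polytopal $(q-1)$-sphere with one cell for each $\tau>\sigma$. Let $L_\sigma$ be the union of its efficient cells, and let $N_\sigma$ be the closure of $\Sigma_\sigma\setminus L_\sigma$. Near a point of $\sigma$, the set $E$ is the product of $\sigma$ with the cone over $L_\sigma$.

**Lemma 2.** *If $\sigma$ is not a pinch, then either $L_\sigma=\Sigma_\sigma$, or both $L_\sigma$ and $N_\sigma$ are PL $(q-1)$-balls. If $p$ is a pinch, then $N_p$ is a regular neighbourhood of $F_p\cap\Sigma_p$ in $\Sigma_p$.*

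*Proof.* We use induction on $q$, the case $q=0$ being trivial. An efficient cell $\tau>\sigma$ has positive dimension, so it is not a pinch. By induction, $L_\tau$ is the whole sphere or a ball of full dimension.

Near the cell corresponding to $\tau$, the complex $L_\sigma$ is the product of a Euclidean space with the cone over $L_\tau$. Hence $L_\sigma$ is a PL $(q-1)$-manifold, possibly empty. By Theorem 2(d), $N_\sigma$ is a PL manifold with boundary $N_\sigma\cap L_\sigma$. Its remaining cells are those of $P_\sigma$, so Lemma A1 gives
$$N_\sigma\searrow\Delta(P_\sigma).$$

If $\sigma$ is not a pinch and $P_\sigma\neq\emptyset$, then $N_\sigma$ is a ball by Lemma 1(a) and Theorem 2(c). By Theorem 2(d), so is $L_\sigma$.

If $\sigma=p$ is a pinch, choose the subdivision points on $F_p$ whenever possible. Lemma 1(b) then gives $N_p\searrow\Delta(P_p^F)=F_p\cap\Sigma_p$. $\square$

Thus, away from the pinches, $E$ and the closure of its complement are PL manifolds with a common boundary. To pass to the global structure, put
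$$\Phi(x)=\sum_{i<j}|r_{ij}(x)|,\qquad\Phi_p(x)=\sum_{i<j\text{ tied at }p}|r_{ij}(x)|.$$
Both functions are convex and are affine on every closed cell, and $\Phi_p$ is a norm of $x-p$. Let
$$R=2+\max_E\Phi,\qquad B=\{\Phi\le R\},\qquad Q_p=\{\Phi_p\le\varepsilon\}.$$
Here $\varepsilon>0$ is any number so small that the polytopes $Q_p$ are disjoint and lie in the interior of $B$, and that $Q_p$ meets only cells $\tau\ge p$. Then
$$W=B\setminus\bigcup_p\operatorname{int}Q_p$$
is a compact PL manifold. Write $F=\bigcup_pF_p$.

**Lemma 3.** *The closure $N$ of $W\setminus E$ is a regular neighbourhood of $Y=\partial B\cup(F\cap W)$ in $W$, and it meets the boundary regularly. The closure of $W\setminus N$ is $E\cap W$.*

*Proof.* By Lemma 1(b), $Y$ is disjoint from $E$, so $N$ is a neighbourhood of $Y$. Identify $\partial Q_p$ with $\Sigma_p$. Near this sphere, $N$ and $E\cap W$ are PL homeomorphic to $N_p\times[0,1)$ and $L_p\times[0,1)$.

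Lemma 2 now shows that $N$ is a PL manifold, that $N\cap E\subset\partial N$, and that the last statement holds. It also shows that $N\cap\partial W=\partial B\cup\bigcup_pN_p$ is a regular neighbourhood of $Y\cap\partial W$. It remains to prove that $N\searrow Y$.

Since $\Phi$ and the $\Phi_p$ are affine on closed cells, $W$ is a polytopal complex. Let $P$ be the poset of all inefficient cells of $X$. The cells of $W$ outside $E$ are
$$\tau^0=\tau\cap\partial B\quad\text{and}\quad\tau^1=\tau\cap\operatorname{int}W\quad(\tau\in P),\qquad\tau^2=\tau\cap\partial Q_p\quad(\tau\in P_p).$$
The notation $\tau^2$ is unambiguous by Lemma 1(c).

Cells with the same superscript are ordered as in $P$. The only other relations are $\sigma^0<\tau^1$ and $\sigma^2<\tau^1$ for $\sigma\le\tau$. The order complex of these cells is therefore the standard triangulation of
$$\big(\Delta(P)\times[0,1]\big)\ \cup\ \bigcup_p\big(\Delta(P_p)\times[1,2]\big). \tag{4}$$
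By Lemma A1, $N$ collapses to (4). Cylindrical collapses, first over $[1,2]$ and then over $[0,1]$, reduce (4) to
$$\big(\Delta(P)\times\{0\}\big)\ \cup\ \bigcup_p\big(\Delta(P_p^F)\times[0,2]\big). \tag{5}$$

By Lemma 1(b), the cells of $W$ that meet $F_p$ are exactly $\tau^0,\tau^1,\tau^2$ with $\tau\in P^F_p$. No cell meets two of the subspaces, so all the corresponding subdivision points can be chosen on $F$. With this choice, (5) is $Y$. $\square$

We can now prove the main result.

**Proposition 2 (Classification of efficient sets).** *Let $\mathbf A$ be an inconsistent $n\times n$ PCM whose pinches have orders $m_1,\dots,m_k$. Then $\mathcal E(\mathbf A)$ is homeomorphic to $\Pi_n(m_1,\dots,m_k)$, with the pinches corresponding to the shrunken discs.*

*Two inconsistent $n\times n$ PCMs have homeomorphic efficient sets if and only if they have the same number of pinches of each order.*

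*Proof.* For a pinch $p$, write $x=p+u+v$, where $u$ is parallel to $F_p$ and $v$ lies in a fixed complementary subspace. Fix a polyhedral norm $|\cdot|$ and put $\nu_p(x)=|v|$.

Choose $\eta\in(0,1)$ so small that the tubes $T_p=\{x\in B:\nu_p(x)\le\eta\}$ are disjoint and that $\Phi(p+v)<R-1$ for $|v|\le\eta$. Take $\varepsilon$ so small that $Q_p\subset\operatorname{int}T_p$. Let $g$ be a PL function on $B$ that equals $\Phi_p$ on each $T_p$ and is positive except at the pinches. Put
$$f=\min\big(R-\Phi,\ \min_p\nu_p\big),$$
with $f=R-\Phi$ if there are no pinches. Below, $\delta>0$ is sufficiently small. In particular, $\delta g<\eta$ on $B$.

*Step 1: $E$ is homeomorphic to $E_\delta=\{x\in B:f\ge\delta g\}$.*

On $W$ we have $g>0$ and $f\geq 0$, and the zero set of $f$ is $Y$. Triangulate $W$ so that $f$ and $g$ are affine on the simplices. For small $\delta$, Theorem 2(a) applied to $f-\delta g$ shows that $W\cap\{f\le\delta g\}$ is a regular neighbourhood of $Y$ meeting the boundary regularly.

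By Lemma 3 and Theorem 2(b), an ambient isotopy of $W$ carries $N$ onto this set. Its final homeomorphism carries $E\cap W$ onto $E_\delta\cap W$ and preserves each sphere $\partial Q_p$. Both $E\cap Q_p$ and
$$E_\delta\cap Q_p=Q_p\cap\{\nu_p\ge\delta\Phi_p\}$$
are cones with apex $p$. Extending the homeomorphism conically over each $Q_p$ completes the step.

*Step 2: $E_\delta$ is obtained from $B_\delta=\{x\in B:\Phi+\delta g\le R\}$ by shrinking each $F_p\cap B_\delta$ to a point.*

The two sets agree outside the tubes. In $T_p$, their slices at a fixed $v$ are the compact convex sets
$$K(v)=\{u:(\Phi+\delta\Phi_p)(p+u+v)\le R\}$$
for $B_\delta$, and
$$K'(v)=\{u\in K(v):\delta\Phi_p(p+u+v)\le|v|\}$$
for $E_\delta$.

If $v\ne0$ and $\delta$ is small, both inequalities are strict at $u=0$. The bound needed on $\delta$ is independent of $v$, because $\Phi_p(p+v)$ is a norm of $v$. The radial functions of the two slices are therefore positive and depend continuously on the direction and on $v\neq0$. Map $K(v)$ onto $K'(v)$ linearly on each ray from the origin, and map $K(0)$ to $K'(0)=\{0\}$.

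This map is continuous at $v=0$, since the diameter of $K'(v)$ tends to zero. It is the identity when $|v|=\eta$. We obtain a continuous surjection $B_\delta\to E_\delta$ whose only nontrivial fibres are the sets $F_p\cap B_\delta$. By compactness it is a quotient map.

*Step 3: if $B'$ is a round ball containing $B$ in its interior, there is a homeomorphism $B_\delta\to B'$ carrying each $F_p\cap B_\delta$ onto $F_p\cap B'$.*

The closed sets $F_p$ are disjoint. A partition of unity therefore gives a smooth map $o:X\to\operatorname{conv}E$ with $o=p$ on $F_p$. The vector field $V(x)=x-o(x)$ is complete, and its flow preserves every $F_p$.

By convexity, the derivative of $\Phi$ in the direction $V$ is at least $\Phi(x)-\Phi(o(x))$. This is at least $1$ when $\Phi(x)\ge R-1$. Hence the flow identifies $\{\Phi\ge R-1\}$ with $\Gamma\times[0,\infty)$, where $\Gamma=\{\Phi=R-1\}$.

Since $g$ is Lipschitz and $\delta$ is small, $\Phi+\delta g$ also increases strictly along these orbits while they stay in $B$. Moreover, $V$ points strictly outwards on $\partial B'$. So each orbit starting on $\Gamma$ leaves $B_\delta$ exactly once and leaves $B'$ exactly once, at positive times that depend continuously on the starting point. Rescaling time linearly on each orbit, and fixing $\{\Phi\le R-1\}$, gives the homeomorphism.

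The three steps prove the first statement. Together with Lemma A2, they also show that equal lists of orders give homeomorphic efficient sets.

For the converse, consider the point of the pinched ball obtained from a disc of dimension $m-1$. A tubular neighbourhood of the disc becomes a cone over $\mathbb D^{m-1}\times\mathbb S^{n-m-1}$. The local homology at this point is therefore $\mathbb Z$ in degree $n-m\le n-2$ and zero in all other degrees. At a manifold point the local homology vanishes outside degree $n-1$. So the number of pinches of each order is a topological invariant. $\square$

**Corollary 1.** *The homeomorphism type of $\mathcal E(\mathbf A)$ is determined by the signs of the $t_{ij\ell}$ and the list of consistent $4$-cycles.*

*Proof.* A cut $S$ is a split exactly when the submatrix with rows in $S$ and columns outside $S$ has rank one. This means that all $4$-cycles alternating between $S$ and its complement are consistent. If $i,\ell$ lie on one side of a split $S$ and $j$ lies on the other, then at $x_S$
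$$r_{i\ell}=r_{ji}+r_{i\ell}+r_{\ell j}=-t_{ji\ell}. \tag{6}$$
So the given data determine all splits and all graphs $D(x_S)$, and hence which of the points $x_S$ coincide. Every pinch is one of these points. $\square$

**Definition 9 (Triad graph).** The *triad graph* $H_j$ of alternative $j$ has vertex set $[n]\setminus\{j\}$ and an arc $i\to\ell$ whenever $a_{ji}a_{i\ell}a_{\ell j}<1$. If no triad is consistent, $H_j$ is a tournament.

**Corollary 2.** *Let $\mathbf A$ be generic, and let $k(\mathbf A)$ be the number of strongly connected tournaments among $H_1,\dots,H_n$. The pinches are the corresponding columns of $\mathbf A$, and $\mathcal E(\mathbf A)$ is homeomorphic to an $(n-1)$-ball with $k(\mathbf A)$ disjoint chords shrunk to points. For fixed $n$, the number $k(\mathbf A)$ is a complete invariant, and it can be computed in $O(n^3)$ operations.*

*Proof.* No $4$-cycle is consistent, so the only splits are the singletons and their complements. The point $x_{\{j\}}$ represents column $j$. By (6), its strict graph consists of $H_j$ and the isolated vertex $j$. It is a pinch exactly when $H_j$ is strongly connected, and its order is then $2$. Different columns have different isolated vertices, so they give different points. Strong connectivity of each $H_j$ can be tested in $O(n^2)$ operations. $\square$

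**Remark 1.** Choosing parallel chords gives a formula for the model in Corollary 2. For any distinct points $u_1,\dots,u_k$ of the open unit ball of $\mathbb R^{n-2}$, where $k=k(\mathbf A)$, the efficient set is homeomorphic to
$$\Big\{(u,z)\in\mathbb R^{n-2}\times\mathbb R:\ \|u\|\le1,\ \ |z|\le\sqrt{1-\|u\|^2}\,\prod_{s=1}^k\|u-u_s\|\Big\}.$$
This is a cushion with $k$ buttons.

**Proposition 3.** *For $n\ge12$, the efficient sets of generic $n\times n$ PCMs have exactly $n+1$ homeomorphism types. For $n=3,4,5$ there are exactly $1,2,3$ types, respectively. For every $n$ the number lies between $n-2$ and $n+1$.*

*Proof.* By Corollary 2, we have to find the possible values of $k=k(\mathbf A)\in\{0,\dots,n\}$. It is enough to construct matrices without consistent triads, since a small perturbation makes them generic and keeps their triad graphs.

*Adding one alternative.* Fix $j$ and add an alternative $j'$ with $\alpha_{jj'}=0$ and $\alpha_{j'\ell}=\alpha_{j\ell}+\epsilon_\ell$ for $\ell\ne j$. The $\epsilon_\ell$ are small and nonzero.

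For $i\ne j,j'$, the vertex $j$ of $H_i$ is replaced by two vertices with the same arcs to and from the rest. This does not affect strong connectivity. The new $H_j$ and $H_{j'}$ each consist of the old $H_j$ and one more vertex. In $H_j$ we have $j'\to\ell$ exactly when $\epsilon_\ell<0$. In $H_{j'}$ we have $j\to\ell$ exactly when $\epsilon_\ell>0$. This gives the following possibilities.

| Old $H_j$ | Signs of the $\epsilon_\ell$ | Strongly connected afterwards | Change of $k$ |
|---|---|---|---|
| not strongly connected | all positive | neither | $0$ |
| not strongly connected | negative exactly on the source component | $H_j$ only | $+1$ |
| strongly connected | both signs occur | both | $+1$ |
| strongly connected | all positive | neither | $-1$ |

For $n=3$ we have $k=0$. The first two rows then give every value $0\le k\le n-3$ for every $n$.

*The values $n$ and $n-2$.* Label nine alternatives by the residues modulo $9$, and set
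$$\alpha_{i,i+1}=-3,\qquad\alpha_{i,i+2}=-3,\qquad\alpha_{i,i+3}=-1,\qquad\alpha_{i,i+4}=-5.$$
For the consecutive pairs $(i,\ell)$ of the sequence $1,2,4,5,7,8,3,6,1$, the values of $t_{0i\ell}$ are
$$-3,\ -1,\ -13,\ -1,\ -3,\ -1,\ -3,\ -1.$$
So $H_0$ has a Hamiltonian cycle, and by symmetry so does every $H_j$. After a small perturbation we have a generic matrix with $k=n=9$. The last two rows of the table give $k=n$ for $n\ge9$ and $k=n-2$ for $n\ge10$.

*The value $n-1$.* For $n\ge12$, start with a generic matrix of size $n-3$ whose triad graphs are all strongly connected. Fix $j$, let $\ell$ range over the other old alternatives, and add $j_1,j_2,j_3$ with
$$\alpha_{jj_s}=0,\qquad\alpha_{j_s\ell}=\alpha_{j\ell}+\epsilon_{s\ell},\qquad\alpha_{j_sj_{s+1}}=-\epsilon\qquad(s\bmod3).$$
Take the $\epsilon_{s\ell}$ small and positive, so that for each $s\ne s'$ the differences $\epsilon_{s'\ell}-\epsilon_{s\ell}$ are nonzero and take both signs. Take $\epsilon>0$ smaller than all their absolute values.

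The graphs $H_\ell$ remain strongly connected. The graph $H_j$ does not, because no arc leaves $\{j_1,j_2,j_3\}$. In $H_{j_s}$ the vertices $\ell$ form a strongly connected set, and both other new vertices have arcs to and from this set. Also $j_{s+1}\to j\to\ell$. Hence $H_{j_s}$ is strongly connected, and $k=n-1$.

*Small matrices.* Suppose that $H_1$ contains the cycle $2\to3\to4\to2$. Then $t_{234}=t_{123}+t_{134}+t_{142}<0$, so $H_2$ contains both $3\to1$ and $3\to4$. By symmetry, each set of four alternatives contributes at most one directed triangle to all the triad graphs together. A strongly connected tournament has one directed triangle if it has three vertices, and two if it has four. Therefore $k\le1$ for $n=4$, and $2k\le5$ for $n=5$. $\square$

For large random matrices, every column is a singular point.

**Corollary 3.** *Let the entries above the diagonal be independent and uniform on the Saaty scale $\{1/9,\dots,1/2,1,2,\dots,9\}$. With probability tending to one as $n\to\infty$, the set $\mathcal E(\mathbf A)$ is homeomorphic to an $(n-1)$-ball with exactly $n$ disjoint chords shrunk to points.*

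*Proof.* Let $S$ be a cut of size $s$ with $2\le s\le n-2$. A positive matrix of rank one is determined by one row and one column. So $S$ is a split with probability at most $17^{-(s-1)(n-s-1)}\le17^{-(n-3)}$. There are fewer than $2^n$ cuts, so with probability tending to one no such split exists.

Fix $j$ and group the other alternatives $i$ by the value of $a_{ji}$. Except with exponentially small probability, all $17$ groups have at least $n/20$ members. Condition on such a row $j$.

Consecutive values of the scale differ by a factor of at most $2$. If $i$ and $\ell$ lie in equal or consecutive groups, then $a_{i\ell}\le1/3$ therefore implies $i\to\ell$ in $H_j$. For such a pair, the paths $i\to i'\to\ell$ with $i'$ in the group of $i$ are present independently, each with probability at least $(7/17)^2$. A union bound over $i,\ell,j$ shows that all the $H_j$ are strongly connected with probability tending to one.

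By (6), the pinches are then exactly the $n$ columns, each of order $2$. Proposition 2 completes the proof. $\square$

**Example 1.** Consider
$$\mathbf A_y=\begin{pmatrix}1&1&5&7\\1&1&2&y\\1/5&1/2&1&1/3\\1/7&1/y&3&1\end{pmatrix},\qquad y\in\{6,8\}.$$
The matrix $\mathbf A_8$ is the main example of Ábele-Nagy et al. (2025). The cycles $(1,2,3,4)$, $(1,4,2,3)$ and $(1,3,4,2)$ have products $2/21$, $14/(5y)$ and $5/(3y)$. So both matrices are in the normal form of that paper.

The triads $(1,2,3)$, $(1,3,4)$, $(2,3,4)$ and $(1,2,4)$ have products $2/5$, $5/21$, $2/(3y)$ and $y/7$.

For $y=6$ all four products are less than one. Every $H_j$ is transitive, and the three tetrahedra form a ball.

For $y=8$ the graph $H_1$ is the cycle $2\to3\to4\to2$. The three tetrahedra form a solid horn torus, pinched at the first column $\frac1{82}(35,35,7,5)^T$. The inefficient vectors near this point fill two separate cones, in which $w_1$ is too large and too small, respectively.

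In general, the two triad cases of Ábele-Nagy et al. (2025, Proposition A1) correspond exactly to these two topological types.

## 4 Conclusion and further research

The efficient set of every inconsistent pairwise comparison matrix is a pinched ball, and the orders of its pinches classify it up to homeomorphism. The Hamiltonian cycles specify the convex pieces of the set, but the topology of the union depends only on cycles of length three and four. For generic matrices the triads are sufficient, and singularities can occur only at columns of the matrix.

The classification holds for every $n$, while two counting questions remain open. For $6\le n\le11$, Proposition 3 only bounds the number of generic types. When consistent cycles are allowed, Appendix B determines the number of types up to a polynomial factor, but it does not list all possible collections of orders.

Incomplete pairwise comparison matrices are a natural next case. There the family $c(\tau)$ need not be a chain, so Lemma 1 requires a different argument.

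## Appendix A

The first lemma is a standard consequence of Theorem 2, stated in the form that we need.

**Lemma A1.** *Let a compact PL manifold $N$ be a polytopal complex, let $Z\subset\partial N$ be a subcomplex, and let $P$ be the poset of cells outside $Z$. Then $N\searrow\Delta(P)$.*

*Proof.* On the barycentric subdivision, let $\varphi$ be affine on the simplices, equal to $-1$ at the vertices in $Z$ and equal to $1$ at the other vertices. By Theorem 2(a), $\{\varphi\le0\}$ is a regular neighbourhood of $Z$ meeting the boundary regularly, and $\{\varphi\ge0\}\searrow\Delta(P)$.

Let $J$ be a regular neighbourhood of $Z$ in $\partial N$, and let $\partial N\times[0,2]$ be a collar. Then $J\times[0,1]$ is another regular neighbourhood of $Z$ meeting the boundary regularly. The cylindrical collapse
$$J\times[0,1]\searrow (J\times\{1\})\cup(\partial J\times[0,1])$$
shows that $N$ collapses to the closure of the complement of $J\times[0,1]$. By Theorem 2(b), the same holds with $\{\varphi\le0\}$ in place of $J\times[0,1]$. Thus $N\searrow\{\varphi\ge0\}\searrow\Delta(P)$. $\square$

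The second lemma shows that flat discs cannot be linked.

**Lemma A2.** *Let two systems of discs as in Definition 8 have the same dimensions. Then a diffeomorphism of the ball carries the first system onto the second.*

*Proof.* We may assume $k\ge1$, so the ball has dimension at least three. A *configuration* is a list of affine subspaces of the given dimensions whose intersections with the closed ball are nonempty and disjoint. It is *proper* if every subspace meets the interior. All the subspaces have codimension at least two.

Start with a proper configuration. Perturb it so that no subspace contains the centre, which we take as the origin. The linear spans of the subspaces are proper, so we can choose distinct points $\theta_1,\dots,\theta_k$ of the unit sphere outside all these spans.

Now dilate the subspaces from the origin. Their intersections with the ball stay disjoint. When the $s$th subspace becomes tangent to the sphere, pause the dilation. Slide this subspace through tangent positions until it touches the sphere at $\theta_s$, and leave it there from then on.

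The sliding can avoid the other subspaces. Indeed, they meet the sphere in finitely many points and subspheres of codimension at least two, and the complement of these is path connected. The subspaces that are still being dilated stay in their linear spans, so they never meet $\theta_s$.

In the end all the subspaces are tangent, at distinct points. Such configurations form a path connected set: the points of tangency can be moved freely on a sphere of dimension at least two, and each subspace can be rotated about its point within the tangent hyperplane. Hence any two proper configurations are joined by a path of configurations.

By compactness, the subspaces along this path are disjoint in a slightly larger ball. A slight contraction towards the origin therefore makes the whole path proper, and the intermediate contractions join its ends to the two original configurations. Proper configurations form an open subset of a manifold, so the resulting path can be taken smooth.

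Along this path the discs move smoothly, remain disjoint, and are transversal to the sphere. By a partition of unity, their motion is induced by a time-dependent vector field on the ball that is tangent to the sphere. Its flow gives the diffeomorphism. $\square$

## Appendix B

When consistent cycles are allowed, pinches of higher order occur. Let $\operatorname{part}(s)$ denote the number of partitions of the integer $s$.

**Proposition B1.**

*(a) The orders of the pinches of an inconsistent $n\times n$ PCM satisfy $k\le2n-3$ and $\sum_s(m_s-2)\le n-2$.*

*(b) Every list $m_1,\dots,m_k\ge2$ with $\sum_s(m_s-1)\le n-3$ is the list of orders of some inconsistent $n\times n$ PCM.*

*(c) The number of homeomorphism types of efficient sets of $n\times n$ PCMs lies between $\operatorname{part}(n-3)$ and $2n^2\operatorname{part}(n-2)$. In particular, it equals*
$$\exp\Big(\big(\pi\sqrt{2/3}+o(1)\big)\sqrt n\Big).$$

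*Proof.* (a) Say that two subsets $K,S$ of $[n]$ *cross* if $K\cap S$, $K\setminus S$, $S\setminus K$ and $[n]\setminus(K\cup S)$ are all nonempty. We claim that a block $K$ of a pinch $p$ crosses no split $S$.

Suppose that it does, and put $z=x_S-p$. The pairs between $K\cap S$ and $[n]\setminus(K\cup S)$ are tied at both points, so $z$ is constant on the union of these two sets. In the same way, $z$ is constant on $(K\setminus S)\cup(S\setminus K)$. For $i\in K\cap S$ and $j\in K\setminus S$ we have
$$0=r_{ij}(x_S)=r_{ij}(p)+z_i-z_j.$$
So $r_{ij}(p)$ has the same value for all these pairs. This contradicts the strong connectivity of $K$ in $D(p)$, and the claim follows.

Let $\mathcal L$ be the family of all blocks that do not contain alternative $n$. A block determines its pinch, so $\mathcal L$ has $\sum_s(m_s-1)$ members. By the claim, any two members are nested or disjoint. Such a family of nonempty subsets of $[n-1]$ has at most $2n-3$ members, which bounds $k$.

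Order $\mathcal L\cup\{[n]\}$ by inclusion, as a rooted tree. Let $K,K'\in\mathcal L$ be different blocks of the same pinch, and suppose that $K\subsetneq T\in\mathcal L$. Then $K'\subset T$. Otherwise $K'$ would be disjoint from $T$, and $T$ would cross the split $K\cup K'$. Hence the $m_s-1$ blocks contributed by one pinch have the same parent.

The tree has at most $n-1$ leaves. So the sum, over its inner vertices, of the number of children minus one is at most $n-2$. This gives $\sum_s(m_s-2)\le n-2$.

(b) Put $n_0=n-\sum_s(m_s-2)$, so that $n_0\ge k+3$. The proof of Proposition 3 gives a generic matrix $\mathbf A_0$ of size $n_0$ with exactly $k$ pinches, at columns $j_1,\dots,j_k$. Replace each alternative $j_s$ by $m_s-1$ identical copies, with comparison value $1$ between copies. Call the resulting matrix $\mathbf A$.

At the column of a copy of $j_s$, the strict graph has the copies of $j_s$ as isolated vertices, and all other vertices form one strongly connected component. So this column is a pinch of order $m_s$.

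Conversely, let $p$ be a pinch of $\mathbf A$. Two copies of the same alternative have equal coordinates at $p$. Indeed, either they lie in different blocks and are tied, or they lie in one block and are both tied with an alternative outside it. Thus $p$ comes from a point $p_0$ for $\mathbf A_0$, and $D(p)$ arises from $D(p_0)$ by replacing vertices with sets of nonadjacent copies.

Every arc of $D(p)$ lies on a closed directed walk, so the same holds in $D(p_0)$. Also, $D(p_0)$ is not strongly connected, since otherwise $D(p)$ would be. Hence $p_0$ is a pinch of $\mathbf A_0$, and $\mathbf A$ has no further pinches.

(c) By (b) and Proposition 2, the partitions of $n-3$ give pairwise different types. For the upper bound, a list of orders is determined by $k$ and by the partition formed by the nonzero numbers $m_s-2$. By (a), there are at most $(2n-2)(n-1)\operatorname{part}(n-2)$ such lists. Consistent matrices add one more type. The asymptotic formula follows from $\log\operatorname{part}(n)\sim\pi\sqrt{2n/3}$ (Hardy and Ramanujan, 1918). $\square$
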